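# On Total Bregman Divergences and their Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual Bregman divergences are negative log-likelihoods, so their population minimizers are maximum likelihood estimators. Total Bregman divergences rescale them by a conformal factor, which destroys the normalization. We ask when a new base measure can restore it. For the left argument, this is possible at every precision exactly when the generator is quadratic. For the right argument, the base measure is unique when it exists, and the distributions are exit laws of Brownian motion from the epigraph of the generator. It exists at every precision if and only if the support function of the epigraph satisfies a Lévy–Khintchine formula on the unit sphere. In dimension one, it exists for all rescalings and linear tilts of the generator if and only if the conjugate generator is operator convex. Thus the total square loss and the total Itakura–Saito divergence are exact likelihoods at every precision, while the total Kullback–Leibler divergence is one at no precision. We also obtain unit deviances whose only dispersion model is neither proper nor exponential.

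## 1 Introduction

A centroid-based clustering method can be read as a statistical procedure once its distortion is a negative log-likelihood. For ordinary Bregman divergences, this reading comes from their correspondence with exponential families [1]. The square loss, the Itakura–Saito divergence and the Kullback–Leibler (KL) divergence give the Gaussian, gamma and Poisson families, each at any precision [2].

Total Bregman divergences [3], [4] measure the gap between a convex graph and a tangent hyperplane orthogonally instead of vertically. Nock, Nielsen and Amari [5] placed them in the class of conformal divergences and determined their population minimizers. The left one is a weighted mean in gradient coordinates. The right one is the projection of the lifted sample mean on the graph of the generator.

Maximum likelihood is one of the motivations of [5], but the statistical interpretations available there are indirect. One cancels the conformal factor and recovers the ordinary exponential family. The other, from [4], views the left minimizer as a posterior mode under a suitable prior. We ask the direct question:

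*For which total Bregman divergences $D$ is there a measure $\nu$, independent of $\mu$, such that $e^{-\lambda D(x:\mu)}\nu(dx)$ is a probability for every $\mu$?*

Already for the total square loss, this asks for a positive solution of
$$\int_{\mathbb R}\exp\Big(-\lambda\frac{(x-\mu)^2}{2\sqrt{1+\mu^2}}\Big)\,\nu(dx)=1,\qquad\forall\mu\in\mathbb R .$$
This is an instance of Jørgensen's integral equation for dispersion models, for which existence and uniqueness are hard to decide in general [2], [6], [7]. For generators whose graph is closed, we obtain:

- the classification of left likelihoods at all precisions, for every conformal factor comparable to the total one (Theorem 1);
- an existence criterion, uniqueness and a sampling rule for right likelihoods at a fixed precision (Theorem 2);
- the classification of right likelihoods at all precisions, in every dimension (Theorem 3);
- a criterion by operator convexity in dimension one (Theorem 4).

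Section 2 fixes notation and Section 3 compares the problem with earlier work. Sections 4 and 5 treat the left and right arguments. Section 6 draws consequences and Section 7 concludes. Proofs are collected in the Appendix.

## 2 Definitions

Let $\mathcal X\subseteq\mathbb R^d$ be open and convex. Let $\varphi\in C^2(\mathcal X)$ have positive definite Hessian, and let $g:\mathcal X\to(0,\infty)$ be continuous. The *conformal divergence* [5] is
$$D(x:y)=g(y)D_\varphi(x:y),\qquad D_\varphi(x:y)=\varphi(x)-\varphi(y)-\langle x-y,\nabla\varphi(y)\rangle .$$
For $p\ge1$, put $g_p=(1+\|\nabla\varphi\|_p^p)^{-1/p}$. The *total Bregman divergence* is the case $g=g_\perp:=g_2$. The convex conjugate $\varphi^\star$ is $C^2$, with positive definite Hessian, on $\mathcal X^\star=\nabla\varphi(\mathcal X)$.

**Definition 1.** $D$ is a *right likelihood at precision* $\lambda>0$ if there is a positive measure $\nu$ on $\mathcal X$, called a *base measure*, such that
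$$P_{\mu,\lambda}(dx)=e^{-\lambda D(x:\mu)}\nu(dx)$$
is a probability for every $\mu\in\mathcal X$. *Left likelihoods* are defined with $D(\mu:x)$ in place of $D(x:\mu)$. The corresponding sets of precisions are $\Lambda_R$ and $\Lambda_L$.

In these families, the maximum likelihood estimators of $\mu$ are exactly the right (resp. left) population minimizers. The coordinate mapping $v$ of [5] only transports $\nu$, so we take $v=\mathrm{Id}$.

We work in $\mathbb R^{d+1}$, with Euclidean norm $|\cdot|$, unit sphere $\mathbb S^d$ and last basis vector $e$. Put
$$x^+=(x,\varphi(x)),\qquad \sigma(y)=g(y)\,(\nabla\varphi(y),-1),\qquad\Sigma=\sigma(\mathcal X).$$
Let $S$ be the graph of $\varphi$, $K$ its epigraph, and $h(\sigma)=\sup_{q\in K}\langle q,\sigma\rangle$ the support function. Then
$$h(\sigma(y))=g(y)\varphi^\star(\nabla\varphi(y)),\qquad D(x:y)=h(\sigma(y))-\langle x^+,\sigma(y)\rangle. \tag{1}$$
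We identify $x$ with $x^+$. A right base measure is then a measure on $S$ such that
$$\int e^{\lambda\langle q,\sigma\rangle}\nu(dq)=e^{\lambda h(\sigma)},\qquad\forall\sigma\in\Sigma. \tag{2}$$
Since $|\sigma|=g/g_\perp$, the set $\Sigma$ is an open subset of $\mathbb S^d$ when $g=g_\perp$.

We call $\varphi$ *complete* if it tends to $+\infty$ at every boundary point of $\mathcal X$. This is automatic when $\mathcal X=\mathbb R^d$. For complete $\varphi$, the set $\mathcal X^\star$ is convex, $K$ is closed with boundary $S$, and [8]
$$K=\{q:\langle q,\sigma\rangle\le h(\sigma)\ \ \forall\sigma\in\Sigma\}. \tag{3}$$
The recession cone $C=\{w:\langle w,\sigma\rangle\le0\ \forall\sigma\in\Sigma\}$ satisfies $K+C=K$. Since $h$ is bounded near each $\sigma_0\in\Sigma$, there is a constant $c_0$ with
$$|q|\le c_0\big(1+h(\sigma_0)-\langle q,\sigma_0\rangle\big),\qquad\forall q\in K. \tag{4}$$

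## 3 On likelihoods: ordinary and total

When $g$ is constant, $\Sigma$ is flat and (2) says that $e^{\lambda\varphi^\star}$ is a rescaled Laplace transform. Solvability at every precision then amounts to infinite divisibility [1], [2]. When $g=g_\perp$, the measure must live on one curved hypersurface and its transform is prescribed on another.

The closest solved case we know lies outside the setting of graphs. If $K$ is a ball, then (1) gives the von Mises–Fisher family. Gordon and Hudson [9] showed that the von Mises law is the exit law from a disc of Brownian motion with drift. The existence part of Theorem 2 combines their idea with classical sweeping of measures (balayage). The left construction is an application of Wald's identity [10].

Recent work describes total Bregman divergences through polarity [11]. We know of no earlier result on the solvability of (2) for them. Table 1 shows how the answers differ from the ordinary ones.

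| | Ordinary | Total |
|---|---|---|
| Criterion for $\Lambda_R=(0,\infty)$ | infinite divisibility | Theorem 3 |
| Square loss, any $d$ | every $\lambda$ | every $\lambda$ |
| Anisotropic Mahalanobis loss | every $\lambda$ | large $\lambda$, not small $\lambda$ |
| $-\log x$, $1/x$, $e^x$ ($d=1$) | every $\lambda$ | every $\lambda$ |
| KL ($d=1$, an atom at $0$ allowed) | every $\lambda$ | no $\lambda$ |

*Table 1. Precisions at which a divergence is a right likelihood.*

## 4 Left likelihoods of conformal divergences

We assume that $g/g_\perp$ lies between two positive constants. This holds for every $g_p$. The upper bound is the growth condition used in [5] to prove robustness of the left minimizer.

**Theorem 1.** *Let $\varphi$ be complete, and let $g/g_\perp$ lie between two positive constants. The following are equivalent:*

1. $\Lambda_L=(0,\infty)$;
2. *$\Lambda_L$ accumulates at $0$;*
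3. *$\varphi$ is a quadratic polynomial on $\mathbb R^d$.*

(Proof in Subsection 8.1.)

## 5 Right likelihoods of total Bregman divergences

### 5.1 Case $\lambda$ fixed

For $g=g_\perp$, the measure in (2) may be sought on the whole epigraph.

**Theorem 2.** *Let $\varphi$ be complete and $g=g_\perp$.*

1. *$\lambda\in\Lambda_R$ if and only if some positive measure $m$ on $K$ satisfies*
$$\int_K e^{\lambda\langle q,\sigma\rangle}m(dq)=e^{\lambda h(\sigma)},\qquad\forall\sigma\in\Sigma. \tag{5}$$
2. *The base measure is then unique. With $\sigma=\sigma(\mu)$, the law $P_{\mu,\lambda}$ is the exit law from $K$ of Brownian motion with drift $\lambda\sigma$ and initial law $e^{\lambda(\langle q,\sigma\rangle-h(\sigma))}m(dq)$.*
3. *$\Lambda_R$ is closed under addition.*

(Proof in Subsection 8.2.)

### 5.2 Case $\lambda$ arbitrary

Our main result lists all total Bregman divergences that carry a full precision parameter.

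**Theorem 3.** *Let $\varphi$ be complete and $g=g_\perp$. The following are equivalent:*

1. $\Lambda_R=(0,\infty)$;
2. *$\Lambda_R$ accumulates at $0$;*
3. *there are $c\in\mathbb R$, a point $a\in K$ and a positive measure $\Pi$ on $C\setminus\{0\}$ with $\int_{|w|\le1}|w|\,\Pi(dw)<\infty$, such that for all $\sigma\in\Sigma$,*
$$h(\sigma)=c+\langle a,\sigma\rangle+\int\big(e^{\langle w,\sigma\rangle}-\mathbf 1_{|w|\le1}\big)\,\Pi(dw), \tag{6}$$
*the integral being absolutely convergent.*

(Proof in Subsection 8.3.)

Consider the total square loss, $\varphi(x)=|x|^2/(2\alpha)$. We have $\langle e,\sigma\rangle=-g$ and $|\nabla\varphi|^2=g^{-2}-1$, so
$$h(\sigma)=\frac\alpha2\Big(\frac1g-g\Big)=\Big\langle\frac\alpha2e,\sigma\Big\rangle+\frac\alpha2\int_0^\infty e^{\langle te,\sigma\rangle}dt. \tag{7}$$
This has the form (6), and $a$ is the focus of the paraboloid. The equation displayed in the Introduction therefore has exactly one positive solution for each $\lambda$.

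The proofs also tell how to draw from this $P_{\mu,\lambda}$. Draw a Poisson integer $N$ with mean $\lambda\alpha/(2g(\mu))$. Move up from the focus by the sum of $N$ independent exponential variables of rate $\lambda g(\mu)$. From there, run Brownian motion with drift $\lambda\sigma(\mu)$ until it hits the paraboloid.

The class in Theorem 3 is infinite dimensional for every $d$. Indeed, a finite sum $\varphi^\star(\eta)=\sum_jc_j(1+|\eta|^2)^{\gamma_j/2}$ with $c_j>0$ and $\gamma_j>1$ gives $h=\sum_jc_jg^{1-\gamma_j}$. This is (6) with $a=0$, since $g^{1-\gamma}=\int_0^\infty e^{-tg}t^{\gamma-2}dt/\Gamma(\gamma-1)$.

In the other direction, the proof of necessity applies to other conformal factors and gives the following restriction.

**Corollary 1.** *Let $\varphi$ be complete with $\mathcal X^\star=\mathbb R^d$, and let $g=g_p$. If $\Lambda_R$ accumulates at $0$, then $p=2$ and $\varphi(x)$ is a function of $|x-x_0|$ for some $x_0$.*

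(Proof in Subsection 8.4.)

### 5.3 Case $d=1$

The generators $\varphi_{\alpha,\beta}(x)=\alpha\varphi(x)+\beta x$, with $\alpha>0$ and $\beta\in\mathbb R$, define the same ordinary divergence up to scale. Their total divergences differ, so it is natural to ask when all of them are likelihoods. Recall that $f$ is *operator convex* on an interval if $X\mapsto f(X)$ is convex, in the positive semidefinite order, on Hermitian matrices of every size with spectrum in that interval.

**Theorem 4.** *Let $d=1$ and let $\varphi$ be complete. The following are equivalent:*

1. *for each $(\alpha,\beta)$, the total Bregman divergence of $\varphi_{\alpha,\beta}$ is a right likelihood at some precision;*
2. *for each $(\alpha,\beta)$, it is a right likelihood at every precision;*
3. *$\varphi^\star$ is operator convex on $\mathcal X^\star$.*

(Proof in Subsection 8.5.)

The four generators in Table 2, all listed in [5], are complete. Their conjugates are standard operator convex functions [12].

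| $\varphi(x)$ | $\mathcal X$ | $\varphi^\star(\eta)$ |
|---|---|---|
| $x^2$ (square loss) | $\mathbb R$ | $\eta^2/4$ |
| $-\log x$ (Itakura–Saito) | $(0,\infty)$ | $-1-\log(-\eta)$ |
| $1/x$ | $(0,\infty)$ | $-2\sqrt{-\eta}$ |
| $e^x$ | $\mathbb R$ | $\eta\log\eta-\eta$ |

*Table 2. Generators whose total divergences are right likelihoods at every precision.*

The KL generator is not complete, and we treat it separately.

**Lemma 1.** *For any $\alpha>0$ and $\beta\in\mathbb R$, the total Bregman divergence of $\alpha x\log x+\beta x$ has $\Lambda_R=\emptyset$. This remains true if $\nu$ may charge $x=0$.*

(Proof in Subsection 8.6.)

## 6 Discussion

**Likelihoods on both sides** — Theorem 1, Corollary 1 and (7) together single out one divergence.

**Corollary 2.** *Let $\varphi$ be complete and $g=g_p$. Then $\Lambda_L=\Lambda_R=(0,\infty)$ if and only if $p=2$ and $\varphi(x)=\alpha|x-x_0|^2+c$ for some $\alpha>0$, $x_0$ and $c$.*

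**A threshold in the precision** — The set $\Lambda_R$ can be nonempty without being all of $(0,\infty)$, even for a quadratic generator.

**Lemma 2.** *Let $\varphi(x)=\frac12x^\top A^{-1}x$, where $A\succ0$ is not a multiple of the identity, and let $g=g_\perp$. Then $\Lambda_R$ contains all sufficiently large $\lambda$ and no sufficiently small $\lambda$.*

(Proof in Subsection 8.7.)

**Non-standard dispersion models** — A family $(P_{\mu,\lambda})$ as in Definition 1 is a dispersion model with unit deviance $2D$. It is *proper* if its base measures are multiples of a single measure. It is *exponential* if
$$D(x:\mu)=\langle t(x),\theta(\mu)\rangle+b(x)+k(\mu) \tag{8}$$
with $t(x)=x$. Jørgensen pointed to the lack of examples outside these two classes [2, p. 8].

Examples were constructed by Labouriau [7], following a sketch in [6]. They start from a location deviance that already generates a proper model, and perturb its base measure at one precision. They therefore rely on non-uniqueness of the base measure. For total Bregman divergences the base measure is unique, and the deviance itself excludes both classes.

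**Lemma 3.** *Let $\varphi$ be complete, $g=g_\perp$ and $\Lambda_R=(0,\infty)$. The associated model is not proper, and (8) fails for all maps $t,\theta$ with values in $\mathbb R^d$.*

(Proof in Subsection 8.8.)

For the generators of Table 2, the point $a$ is interior to $K$ (see Subsection 8.5). The base measures are then absolutely continuous with respect to harmonic measure on the smooth curve $S$, so these models have Lebesgue densities.

## 7 Conclusion

For complete generators, we have determined which total Bregman divergences are exact negative log-likelihoods at all precisions, in either argument. For these divergences, the population minimizers of [5] are maximum likelihood estimators in families that can be sampled by stopping a Brownian motion. Two problems remain open. At a single precision, (5) is a criterion rather than a list of generators. For right likelihoods with other conformal factors, we have only a necessary condition (Lemma 5).

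## References

[1] A. Banerjee, S. Merugu, I. Dhillon and J. Ghosh, "Clustering with Bregman divergences," *J. Mach. Learn. Res.*, vol. 6, pp. 1705–1749, 2005.

[2] B. Jørgensen, *The Theory of Dispersion Models*. Chapman & Hall, 1997.

[3] B. C. Vemuri, M. Liu, S.-i. Amari and F. Nielsen, "Total Bregman divergence and its applications to DTI analysis," *IEEE Trans. Med. Imaging*, vol. 30, pp. 475–483, 2011.

[4] M. Liu, B. C. Vemuri, S.-i. Amari and F. Nielsen, "Shape retrieval using hierarchical total Bregman soft clustering," *IEEE Trans. PAMI*, vol. 34, pp. 2407–2419, 2012.

[5] R. Nock, F. Nielsen and S.-i. Amari, "On conformal divergences and their population minimizers," *IEEE Trans. Inf. Theory*, vol. 62, 2016; arXiv:1311.5125.

[6] G. M. Cordeiro, R. Labouriau and D. A. Botter, "An introduction to Bent Jørgensen's ideas," arXiv:1909.09155.

[7] R. Labouriau, "Construction and extension of dispersion models," arXiv:2008.05448, version of September 2026.

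[8] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[9] L. Gordon and M. Hudson, "A characterization of the von Mises distribution," *Ann. Statist.*, vol. 5, pp. 813–814, 1977.

[10] A. Wald, *Sequential Analysis*. Wiley, 1947.

[11] F. Nielsen, B. Plus-Gourdon and M. Sugiyama, "Quadratic polarity and polar Fenchel–Young divergences from the canonical Legendre polarity," arXiv:2603.04812.

[12] R. Bhatia, *Matrix Analysis*, Chapter V. Springer, 1997.

[13] J. Bendat and S. Sherman, "Monotone and convex operator functions," *Trans. Amer. Math. Soc.*, vol. 79, pp. 58–71, 1955.

## 8 Appendix

### 8.1 Proof of Theorem 1

Clearly (1) implies (2).

**(2) implies (3).** Take $\lambda_n\to0$ in $\Lambda_L$, with base measures $\nu_n$, and fix $\mu_0$. Let $\rho_n$ be the law of $\sigma(x)$ under $e^{-\lambda_nD(\mu_0:x)}\nu_n(dx)$. By eq. (1),
$$\int e^{\lambda_n\langle q,\sigma\rangle}\rho_n(d\sigma)=1,\qquad\forall q\in S-\mu_0^+ .$$
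Put $b_n=\lambda_n^{-1}\int\sigma\,d\rho_n$ and $Q_n=\int\sigma\sigma^\top d\rho_n$. Since $\Sigma$ is bounded, Taylor's formula gives, for each such $q$,
$$\langle b_n,q\rangle+\tfrac12q^\top Q_nq=O(\lambda_n).$$
The matrices $Q_n$ are bounded, and $S-\mu_0^+$ spans $\mathbb R^{d+1}$, so the vectors $b_n$ are bounded. Passing to a subsequence yields a polynomial $R(q)=\langle b,q\rangle+\frac12q^\top Qq$ that vanishes on $S-\mu_0^+$. Here $Q\succeq0$, and $Q\ne0$ because $|\sigma|$ is bounded below.

By (4), the sections of $K$ orthogonal to $\sigma(\mu_0)$ are compact. Hence $K$ is the convex hull of $S$, and the convex function $R$ is nonpositive on $K-\mu_0^+$. In particular $R(te)\le0$ for all $t\ge0$, which forces $Qe=0$.

If also $\langle b,e\rangle=0$, then $R$ would depend only on the first $d$ coordinates and vanish on an open set of them, contradicting $Q\neq0$. So the equation $R=0$ expresses $\varphi$ as a quadratic polynomial. Completeness gives $\mathcal X=\mathbb R^d$.

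**(3) implies (1).** Up to a constant, $\varphi(x)=\frac12x^\top Ax+\langle b,x\rangle$. Let $B$ be a standard Brownian motion in $\mathbb R^d$, and put
$$Y_t=\frac{A^{-1/2}B_t}{t},\qquad Z_t=(A^{1/2}B_t+tb,\,-t)=\frac{t}{g(Y_t)}\,\sigma(Y_t).$$
The process $t/g(Y_t)=|Z_t|/|\sigma(Y_t)|$ is continuous, tends to $0$ as $t\to0$, and is at least $t/\sup g$. Its first passage time $T$ at level $\lambda$ is therefore positive and bounded, and $Z_T=\lambda\sigma(Y_T)$.

For each $\mu$,
$$\langle\mu^+,Z_t\rangle=\langle A^{1/2}\mu,B_t\rangle-\tfrac t2|A^{1/2}\mu|^2 ,$$
so $e^{\langle\mu^+,Z_t\rangle}$ is a martingale. Optional stopping gives $\mathbb E\,e^{\lambda\langle\mu^+,\sigma(Y_T)\rangle}=1$. By eq. (1), $\nu(dy)=e^{\lambda h(\sigma(y))}\,\mathbb P(Y_T\in dy)$ is a left base measure. ∎

### 8.2 Proof of Theorem 2

We begin with a lemma that does not require completeness.

**Lemma 4.** *Let $g=g_\perp$ and let $\nu$ be a positive measure on $\overline K$ satisfying (2). Let $u,v$ be orthonormal, put $\sigma_z=u\cos z+v\sin z$, and suppose $\sigma_\theta\in\Sigma$ for all $\theta$ in an open interval $J$. Then $\Phi(z)=\int e^{\lambda\langle q,\sigma_z\rangle}\nu(dq)$ is holomorphic on $J+i\mathbb R$, and*
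$$|\Phi(\theta+is)|\le\int\big|e^{\lambda\langle q,\sigma_{\theta+is}\rangle}\big|\,\nu(dq)\le e^{\lambda h(\sigma_\theta)\cosh s}. \tag{9}$$

*Proof.* We have $\operatorname{Re}\sigma_{\theta+is}=\sigma_\theta\cosh s$. On $\overline K$,
$$\langle q,\sigma_\theta\rangle\cosh s\le\langle q,\sigma_\theta\rangle+(\cosh s-1)h(\sigma_\theta),$$
so (2) gives (9). This bound is locally uniform in $z$. By the mean value inequality, the supremum of the integrand's modulus over a small disc is at most a constant times its integral over a larger disc. That integral is $\nu$-integrable by Tonelli's theorem. Hence $\Phi$ is holomorphic. ∎

**Existence.** A base measure satisfies (5). Conversely, let $m$ satisfy (5). Let $W$ be a standard Brownian motion in $\mathbb R^{d+1}$, started at $q\in K$ under $\mathbb P_q$, and let $T=\inf\{t\ge0:W_t\in S\}$. Write $\mathbb P^\sigma_q$ for the law with drift $\lambda\sigma$, where $\sigma\in\Sigma$. Since $K$ lies in the half-space $\langle\cdot,\sigma\rangle\le h(\sigma)$, the time $T$ is almost surely finite under both laws. Define
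$$\nu(E)=\int_K\mathbb E_q\big[e^{-\lambda^2T/2};\,W_T\in E\big]\,m(dq).$$
Because $|\sigma|=1$, the Cameron–Martin formula reads
$$\mathbb P_q^\sigma(W_T\in E)=\mathbb E_q\big[e^{\lambda\langle W_T-q,\sigma\rangle-\lambda^2T/2};\,W_T\in E\big].$$
Therefore
$$\int_Ee^{\lambda(\langle q,\sigma\rangle-h(\sigma))}\nu(dq)=\int_K\mathbb P^\sigma_q(W_T\in E)\,e^{\lambda(\langle q,\sigma\rangle-h(\sigma))}m(dq).$$
For $E=S$ the right side is $1$. So $\nu$ is a base measure, and $P_{\mu,\lambda}$ is the stated exit law.

**Uniqueness.** Let $\nu$ be any base measure, and let $G$ be the decaying fundamental solution of $\lambda^2-\Delta$ on $\mathbb R^{d+1}$. It is positive, radially decreasing, locally integrable, and $O(e^{-\lambda|q|})$ at infinity. Since $e^{-\lambda|q|}\le e^{\lambda\langle q,\sigma\rangle}$, the potential $U=G*\nu$ is locally integrable, and $(\lambda^2-\Delta)U=\nu$ in the sense of distributions. It suffices to show that $h$ and $\lambda$ determine $U$.

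*Outside $K$.* For $q'\notin K$, use (3) to choose $\sigma\in\Sigma$ with $\langle q',\sigma\rangle>h(\sigma)$. Fourier transformation in $\sigma^\perp$ gives Weyl's expansion
$$G(q-q')=\frac1{(2\pi)^d}\int_{\sigma^\perp}\frac{e^{\langle q-q',\,k\sigma+i\xi\rangle}}{2k}\,d\xi,\qquad k=\sqrt{\lambda^2+|\xi|^2},\quad q\in K.$$
Write $\xi=\lambda v\sinh s$ with $|v|=1$. Then $k\sigma+i\xi=\lambda\sigma_{is}$ in the notation of Lemma 4, with $u=\sigma$. By (9), the $\nu$-integral of the numerator's modulus is at most $e^{-k(\langle q',\sigma\rangle-h(\sigma))}$. Fubini's theorem thus expresses $U(q')$ through the values $\Phi(is)$. These are determined by (2) and analytic continuation.

*On $S$.* Let $q'=y^+$. For every $q\in K$, the distance from $q$ to $q'+t\sigma(y)$ increases with $t\ge0$. By monotone convergence, $U(q')=\lim_{t\downarrow0}U(q'+t\sigma(y))$, which is determined.

*Inside $K$.* Let $q'\in K$. For $q\notin K$, the function $G(\cdot-q)$ is bounded on $K$ and solves $\Delta G=\lambda^2G$ there. Optional stopping gives
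$$G(q'-q)=\mathbb E_{q'}\big[e^{-\lambda^2T/2}G(W_T-q)\big].$$
The same monotone limit extends this to $q\in S$. Integrating against $\nu$ gives $U(q')=\mathbb E_{q'}[e^{-\lambda^2T/2}U(W_T)]$, which is determined.

**Addition.** Let $\nu_1,\nu_2$ be base measures at precisions $\lambda_1,\lambda_2$. The image of $\nu_1\otimes\nu_2$ under $(q_1,q_2)\mapsto(\lambda_1q_1+\lambda_2q_2)/(\lambda_1+\lambda_2)$ is carried by $K$ and satisfies (5) at precision $\lambda_1+\lambda_2$. ∎

### 8.3 Proof of Theorem 3

We prove necessity for more general conformal factors. Call $\sigma\in\Sigma$ *regular* if for every unit vector $w\in C$ there is $\sigma'\in\Sigma$ with $\langle w,\sigma'-\sigma\rangle>0$.

**Lemma 5.** *Let $\varphi$ be complete, and suppose that $1/g$ is not concave as a function of $\eta=\nabla\varphi(y)$. Then there is $\mu_0$ such that*
$$\sup_{\lambda\in\Lambda_R}\int|q|\,P_{\mu_0,\lambda}(dq)<\infty. \tag{10}$$
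*If $\Lambda_R$ accumulates at $0$, there are $c,a,\Pi$ as in Theorem 3 such that (6) holds at every regular $\sigma$.*

*Proof. Step 1: the moment bound.* Write $\rho(\eta)=1/g$. Choose $\eta_1,\eta_2$ with midpoint $\eta_0$ such that
$$r:=\frac{2\rho(\eta_0)}{\rho(\eta_1)+\rho(\eta_2)}<1.$$
The points $\sigma_j=(\eta_j,-1)/\rho(\eta_j)$ of $\Sigma$ satisfy $\tau\sigma_1+(1-\tau)\sigma_2=r\sigma_0$ for some $\tau\in(0,1)$. Let $\sigma_0=\sigma(\mu_0)$, and let $X\in S$ have law $P_{\mu_0,\lambda}$. By (2),
$$\mathbb E\,e^{\lambda\langle X,\sigma-\sigma_0\rangle}=e^{\lambda(h(\sigma)-h(\sigma_0))},\qquad\forall\sigma\in\Sigma. \tag{11}$$
Hölder's inequality gives
$$\mathbb E\,e^{-\lambda(1-r)\langle X,\sigma_0\rangle}\le e^{\lambda c_1},\qquad c_1=\tau h(\sigma_1)+(1-\tau)h(\sigma_2)-h(\sigma_0).$$
The variable $-\langle X,\sigma_0\rangle$ is bounded below. By Jensen's inequality, its mean is at most $c_1/(1-r)$. Now (4) gives (10).

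*Step 2: a limiting measure.* Take $\lambda_n\to0$ in $\Lambda_R$, with corresponding variables $X_n$. On $\mathbb S^d\times[0,\infty)$, define measures $M_n$ by
$$\int\psi\,dM_n=\mathbb E\big[|X_n|\,\psi(X_n/|X_n|,\ \lambda_n|X_n|)\big].$$
Their masses are bounded by (10). Along a subsequence they converge vaguely to a finite measure $M$. Limit directions of unbounded sequences in $K$ lie in $C$, so on $\{t>0\}$ the measure $M$ is carried by pairs $(w,t)$ with $w\in C$.

For $\sigma\in\Sigma$, consider the continuous function
$$\psi_\sigma(w,t)=\frac{e^{t\langle w,\sigma-\sigma_0\rangle}-1}{t},\qquad\psi_\sigma(w,0)=\langle w,\sigma-\sigma_0\rangle .$$
By (11),
$$\int\psi_\sigma\,dM_n=\frac{e^{\lambda_n(h(\sigma)-h(\sigma_0))}-1}{\lambda_n}\longrightarrow h(\sigma)-h(\sigma_0).$$
Since $\psi_\sigma\ge-|\sigma-\sigma_0|$, the integrals $\int|\psi_\sigma|\,dM_n$ are bounded. Hence $\psi_\sigma\in L^1(M)$.

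*Step 3: no loss at infinity.* Let $\sigma$ be regular. By compactness, there are $\sigma^1,\dots,\sigma^N\in\Sigma$ and $\delta>0$ such that $\max_j\langle w,\sigma^j-\sigma\rangle\ge\delta$ for all $w$ in a neighborhood of $C\cap\mathbb S^d$. On $\{t\ge1\}$ we have $|X_n|\ge1/\lambda_n$. So for large $n$, this part of $M_n$ has its directions in that neighborhood. For such directions and $t\ge R\ge1$,
$$|\psi_\sigma|\le\frac1R+e^{-\delta R}\sum_j\big(|\psi_{\sigma^j}|+1\big).$$
Thus $\limsup_n\int_{t\ge R}|\psi_\sigma|\,dM_n\to0$ as $R\to\infty$. Vague convergence now gives
$$h(\sigma)-h(\sigma_0)=\int\psi_\sigma\,dM=\langle a,\sigma-\sigma_0\rangle+\int\big(e^{\langle w,\sigma-\sigma_0\rangle}-1\big)\Pi_0(dw). \tag{12}$$
Here $a=\int_{t=0}w\,dM$, and $\Pi_0$ is the image of $t^{-1}M|_{t>0}$ under $(w,t)\mapsto tw$. The measure $\Pi_0$ is carried by $C\setminus\{0\}$, and $\int|w|\,d\Pi_0<\infty$. With $\Pi=e^{-\langle w,\sigma_0\rangle}\Pi_0$, equation (12) becomes (6).

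*Step 4: $a\in K$.* Let $\chi_\varepsilon(t)=(1-t/\varepsilon)_+$. By convexity,
$$\frac{\mathbb E[X_n\chi_\varepsilon(\lambda_n|X_n|)]}{\mathbb E[\chi_\varepsilon(\lambda_n|X_n|)]}\in K.$$
The denominator tends to $1$ by (10), and the numerator tends to $\int w\chi_\varepsilon(t)\,dM$. This point lies in the closed set $K$, and it tends to $a$ as $\varepsilon\to0$. ∎

We now prove the theorem. Clearly (1) implies (2).

**(2) implies (3).** The function $1/g_\perp=\sqrt{1+|\eta|^2}$ is strictly convex, so Lemma 5 applies. Let $w\in C$ be a unit vector. The only local maximum of $\langle w,\cdot\rangle$ on $\mathbb S^d$ is $w$, which is not in $\Sigma$ by the definition of $C$. Since $\Sigma$ is open in $\mathbb S^d$, all its points are regular.

**(3) implies (1).** Fix $\sigma_0\in\Sigma$ and put $\Pi_0=e^{\langle w,\sigma_0\rangle}\Pi$. Then $\int\min(1,|w|)\,d\Pi_0<\infty$. The points of a Poisson process with intensity $\lambda\Pi_0$ therefore have an absolutely convergent sum $V\in C$.

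The point $X=a+V/\lambda$ lies in $K$. Campbell's formula and (6) show that it satisfies (11). Hence
$$m(dq)=e^{\lambda(h(\sigma_0)-\langle q,\sigma_0\rangle)}\,\mathbb P(X\in dq)$$
satisfies (5), and Theorem 2 gives $\lambda\in\Lambda_R$. ∎

### 8.4 Proof of Corollary 1

Since $\mathcal X^\star=\mathbb R^d$, we have $C=[0,\infty)e$. The function $1/g_p$ is not concave. Every $\sigma$ is regular, because $\langle e,\sigma\rangle=-g$ and $g$ has range $(0,1]$.

Apply Lemma 5, and write $a=x_0^++\delta e$ with $\delta\ge0$. By (1) and (6), with $\eta=\nabla\varphi(y)$,
$$D_\varphi(x_0:y)=\varphi(x_0)+\varphi^\star(\eta)-\langle x_0,\eta\rangle=\frac{F(g)}g, \tag{13}$$
where
$$F(g)=c-\delta g+\int_0^\infty\big(e^{-tg}-\mathbf 1_{t\le1}\big)\Pi(dt).$$
The function of $\eta$ in (13) is even and strictly convex, and its minimum is $0$. The minimum is therefore attained at $\eta=0$, so $F(1)=0$. As $F$ is not constant, $F'(1)<0$.

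Thus (13) is asymptotic to $|F'(1)|\,\|\eta\|_p^p/p$ as $\eta\to0$. Its Hessian at $0$ is positive definite, so $p=2$. Then $\varphi^\star-\langle x_0,\cdot\rangle$ is radial, and so is its conjugate $\varphi(x_0+\cdot)$. ∎

### 8.5 Proof of Theorem 4

Write $f=\varphi^\star$ and $I=\mathcal X^\star$. Fix $t\in I$, and let $\mathbb H$ be the upper half-plane. We use the classical theorems of Löwner, Kraus, and Bendat and Sherman [12], [13], by which the following are equivalent:

- (a) $f$ is operator convex on $I$;
- (b) $(f(\eta)-f(t))/(\eta-t)$ continues analytically from $I$ to $\mathbb H$, with nonnegative imaginary part;
- (c) for a finite positive measure $\omega$ on the compact interval $\{\tau:1-\tau(\eta-t)>0\ \forall\eta\in I\}$,
$$f(\eta)=f(t)+f'(t)(\eta-t)+\int\frac{(\eta-t)^2}{1-\tau(\eta-t)}\,\omega(d\tau).$$

Clearly (2) implies (1).

**(3) implies (2).** The conjugate of $\varphi_{\alpha,\beta}$ is $\alpha f((\cdot-\beta)/\alpha)$, which is again operator convex. So it suffices to treat $\varphi$. With $\sigma=g(\eta,-1)$,
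$$g(\eta-t)=\langle(1,t),\sigma\rangle,\qquad g\big(1-\tau(\eta-t)\big)=-\langle(\tau,1+\tau t),\sigma\rangle .$$
In particular $(\tau,1+\tau t)\in C$ for $\tau$ in the support of $\omega$. Multiply (c) by $g$ and normalize these vectors. This gives
$$h(\sigma)=\langle b,\sigma\rangle+\int\frac{\langle v,\sigma\rangle^2}{-\langle w,\sigma\rangle}\,\tilde\omega(dw),$$
where $b\in\mathbb R^2$, $|v|=1$, and $\tilde\omega$ is a finite measure on unit vectors of $C$.

The Gram determinant of the three planar unit vectors $v,w,\sigma$ vanishes. Rearranging that identity gives
$$\frac{\langle v,\sigma\rangle^2}{-\langle w,\sigma\rangle}=\big\langle w-2\langle v,w\rangle v,\ \sigma\big\rangle+\frac{1-\langle v,w\rangle^2}{-\langle w,\sigma\rangle}.$$
Hence, for some $a\in\mathbb R^2$,
$$h(\sigma)=\langle a,\sigma\rangle+\int\!\!\int_0^\infty e^{\langle sw,\sigma\rangle}\big(1-\langle v,w\rangle^2\big)\,ds\,\tilde\omega(dw).$$
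The double integral is the transform of a positive locally finite measure on $C$. This measure is nonzero because $h$ is not linear. So $h(\sigma)>\langle a,\sigma\rangle$ on $\Sigma$, and by (3) the point $a$ lies in $K\setminus S$. This is (6), and Theorem 3 applies.

**(1) implies (3).** *Step 1: continuation of an exponential.* For $\zeta\in\mathbb H$, choose $\alpha>0$ and $\beta$ with $\alpha\zeta+\beta=i$. Let $\lambda_\zeta$ be an admissible precision for $\varphi_{\alpha,\beta}$.

The unit normals of this generator are $(\sin\theta,-\cos\theta)$, where $\tan\theta=\alpha\eta+\beta$ and $\eta\in I$. The angle $\theta$ ranges over an open interval $J_\zeta\subseteq(-\pi/2,\pi/2)$. The support function at this normal is $\alpha f(\eta)\cos\theta$.

The map $z\mapsto\eta=(\tan z-\beta)/\alpha$ sends $J_\zeta+i\mathbb R$ conformally onto a simply connected domain $\Omega_\zeta\supset I$. Let $\theta_t$ be the angle corresponding to $t$. The vertical half-line above $\theta_t$ is sent onto the open hyperbolic geodesic arc from $t$ to $\zeta$.

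On $\Omega_\zeta$, the function $\gamma_\zeta=\alpha\cos z$ is holomorphic and has no zeros, and
$$\gamma_\zeta(\eta)^{-2}=(\eta-\zeta)(\eta-\bar\zeta). \tag{14}$$
By Lemma 4, $\exp(\lambda_\zeta\gamma_\zeta f)$ extends from $I$ to a holomorphic function $\Phi_\zeta$ on $\Omega_\zeta$. In particular $f$ is analytic on $I$.

*Step 2: $\Phi_\zeta$ has no zeros.* Suppose it has a zero of order $k\ge1$. Take a loop in $\Omega_\zeta$ based at $t$ that avoids all zeros and winds once around this zero only. Continuation along the loop changes $f$ into $f+2\pi ik/(\lambda_\zeta\gamma_\zeta)$.

The loop also lies in $\Omega_{\zeta'}$ for $\zeta'\ne\zeta$ close to $\zeta$. The identity $\Phi_{\zeta'}=\exp(\lambda_{\zeta'}\gamma_{\zeta'}f)$ persists along it, and both $\Phi_{\zeta'}$ and $\gamma_{\zeta'}$ are single valued. So $k\lambda_{\zeta'}\gamma_{\zeta'}/(\lambda_\zeta\gamma_\zeta)$ is integer valued near $t$, hence constant. This contradicts (14).

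*Step 3: the sign.* By Step 2, $f$ extends holomorphically to $\Omega_\zeta$. Let $\eta$ correspond to $z=\theta_t+is$, with $s>0$. Then
$$\operatorname{Re}\gamma_\zeta(\eta)=\gamma_\zeta(t)\cosh s,\qquad\gamma_\zeta(\eta)(\eta-t)=\frac{i\sinh s}{\cos\theta_t}.$$
Inequality (9) says that $\operatorname{Re}[\gamma_\zeta(\eta)f(\eta)]\le\gamma_\zeta(t)f(t)\cosh s$. By the first identity, $\operatorname{Re}[\gamma_\zeta(\eta)(f(\eta)-f(t))]\le0$. By the second,
$$\operatorname{Im}\frac{f(\eta)-f(t)}{\eta-t}\ge0 \tag{15}$$
on the arc from $t$ to $\zeta$.

*Step 4: gluing.* Each $\eta_0\in\mathbb H$ lies on a unique geodesic issuing from $t$. Choose $\zeta$ further along this geodesic. Then $\Omega_\zeta$ contains the closed arc from $t$ to $\eta_0$, and hence the arcs from $t$ to all nearby points.

Continuation along geodesics from $t$ therefore defines one holomorphic function on $\mathbb H$, and it satisfies (15) everywhere. It agrees with the extension of Step 3 near $\eta_0$, hence on the connected set $\Omega_\zeta\cap\mathbb H$. So it continues $f$ from all of $I$. This is (b). ∎

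### 8.6 Proof of Lemma 1

The conjugate generator is $ce^{\eta/\alpha}$ on $\mathbb R$, with $c>0$. The support function at $(\sin\theta,-\cos\theta)$ is
$$H(\theta)=c\cos\theta\;e^{\tan\theta/\alpha},$$
which extends holomorphically to $|\operatorname{Re}z|<\pi/2$. If a base measure exists, then $\Phi=e^{\lambda H}$ in Lemma 4, and (9) gives
$$\operatorname{Re}H(\theta+is)\le H(\theta)\cosh s.$$
Fix $s>0$ and let $\theta\downarrow-\pi/2$. The right side tends to $0$. The left side tends to $-c\sinh s\,\sin(\alpha^{-1}\coth s)$. Hence $\sin(\alpha^{-1}\coth s)\ge0$ for all $s>0$. This is false, since $\coth s$ ranges over $(1,\infty)$. ∎

### 8.7 Proof of Lemma 2

Small precisions are excluded by Corollary 1. Call $\int e^{\langle q,\sigma\rangle}N(dq)$ the transform of a measure $N$. By Theorem 2, it suffices to find, for large $\lambda$, a positive measure on $\lambda K$ whose transform on $\Sigma$ is $e^{\lambda h}$.

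Write $\sigma=(s,-g)$. Choose $\alpha>0$ with $A_1=A-\alpha\,\mathrm{Id}\succ0$, and put $\kappa=\lambda\alpha/2$. On $\Sigma$,
$$\lambda h=h_1+h_2,\qquad h_1=\frac{\lambda\,s^\top A_1s}{2g},\qquad h_2=\kappa\Big(\frac1g-g\Big).$$
These are the support functions of the epigraphs $K_1$ of $x^\top A_1^{-1}x/(2\lambda)$ and $K_2$ of $|x|^2/(4\kappa)$. By (3), $K_1+K_2\subseteq\lambda K$.

Lebesgue measure lifted to $\partial K_1$ has transform proportional to $g^{-d/2}e^{h_1}$. Convolve it with $t^{d/2-1}dt$ on the ray $(0,\infty)e$ and rescale. This gives a positive measure on $K_1$ with transform $g^{-d}e^{h_1}$. It remains to find a positive measure on $K_2$ with transform
$$g^de^{h_2}=e^{-\kappa g}\Bigg[\frac{\kappa^d}{d!}\Big(1+\sum_{j=1}^d\frac{d!}{(d-j)!}\frac{g^j}{\kappa^j}\Big)+\sum_{k>d}\frac{\kappa^k}{k!}g^{d-k}\Bigg].$$

The last sum is the transform of a positive measure on $(0,\infty)e$. By the Funk–Hecke formula, the kernel $e^{\langle q,\sigma\rangle}$ on $\mathbb S^d$ multiplies each spherical harmonic by a positive number. So $1$ is the transform of a positive constant density on $\mathbb S^d$, and each $g^j$ is the transform of a bounded signed density. For large $\kappa$, the first term in the bracket is therefore the transform of a positive measure on $\mathbb S^d$.

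The factor $e^{-\kappa g}$ translates by $\kappa e$. This point is the focus of $K_2$, at distance $\kappa$ from $\partial K_2$. For $\kappa\ge1$, the translated sphere and ray lie in $K_2$. Convolving the two measures completes the proof. ∎

### 8.8 Proof of Lemma 3

Suppose the base measures are $c(\lambda)\nu$, and put $D_0=D(\cdot:\mu_0)$. By (10), there is $b>0$ such that for all $\lambda$,
$$\int|q|e^{-\lambda D_0}d\nu\le b\int e^{-\lambda D_0}d\nu .$$
Markov's inequality gives $\int e^{-\lambda D_0}d\nu\le2\nu(|q|\le2b)$, and the right side is finite by (2). Letting $\lambda\to0$ shows that $\nu$ is finite and has a finite first moment. Normalize it to a probability, with mean $\bar q$.

The function $\lambda\mapsto\int e^{-\lambda D(x:\mu)}\nu(dx)$ does not depend on $\mu$. Differentiating at $\lambda=0^+$ shows that $h(\sigma)-\langle\bar q,\sigma\rangle$ equals a constant $r\ge0$ on $\Sigma$. By (3), the point $\bar q+r\sigma(y)$ then lies in $K$, and it also lies on the tangent hyperplane at $y^+$. Strict convexity makes it equal to $y^+$. So $S$ is bounded, which contradicts completeness. The model is not proper.

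Finally, by (1),
$$D(x:\mu)-D(x_0:\mu)-D(x:\mu_0)+D(x_0:\mu_0)=-\langle x^+-x_0^+,\ \sigma(\mu)-\sigma(\mu_0)\rangle .$$
Neither $S$ nor $\Sigma$ lies in a hyperplane, so this kernel has rank $d+1$. Under (8), its rank would be at most $d$. ∎
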